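\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{case}{Case}

\title{Identifying spillovers on mismeasured networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spillover effects are often estimated from a network in which some links are missing and others are spurious. \citet{hardy} model the outcomes of such an experiment as a normal mixture over true degree and exposure, and their main theorem states that the regression parameters are identified. We give a short proof, in which one linear combination of outcome distributions cancels all the unexposed components. The statement needs one repair, a condition on the sum of the two error rates, and we give counterexamples to show why. Our proof compares two mixtures at every value of the observed link counts. When they are compared only at the four values per treatment arm that the theorem's design condition supplies, a second short argument gives identification, provided the exposed and unexposed components share no mean.
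\end{abstract}

\section{Introduction}

A treatment given to one person can change the outcomes of others, as experiments on deworming \citep{miguel} and insurance \citep{cai} have shown. A common way to measure this is to assign each subject an exposure condition based on the treatments of her neighbors \citep{aronow}. When links are recorded with error, however, neither her exposure nor her degree is known. \citet{hardy} treat both as latent variables in a mixture of linear regressions. Their Proposition~1 asserts that this mixture is identified, and the consistency of their estimator rests on it.

In this paper, we give a simpler proof of that proposition. The original proof, the only one we know, counts and matches mixture components in five cases, several with subcases, according to which error rates and slopes vanish. We instead cancel the unexposed components under two competing parameter vectors at once. What remains is an identity between polynomials, and comparing degrees shows that the error rates agree. The regression parameters then follow by inverting two matrices. The argument is the same whether or not an error rate is zero and whether or not components coincide. Only a zero slope for exposed subjects needs separate treatment.

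Two qualifications apply. First, the proposition is false as printed, and we add a sign condition on the error rates. Second, its hypothesis that two mixtures agree ``for all given'' observed counts can refer to all possible counts or only to those in the sample. Under the first reading we prove the repaired proposition in full. Under the second we prove it when exposed and unexposed components have different means, and we do not settle the remaining case.

Two lines of earlier work are related to ours. The first studies spillovers on noisy networks using repeated measurements of the network \citep{zhang,li}, whereas here there is only one. The second concerns the identification of mixtures \citep{teicher,hennig} and of models with misclassification, and our tools come from it. The sign condition is a form of the monotonicity condition of \citet{hausman}. Inverting a misclassification matrix is a standard step \citep{hu,chen}, and \citet{henry} take differences of mixtures across a variable that moves only the weights. For the second reading we keep two ideas of \citet{hardy}: the supports reveal which errors are present, and the response of the weights to the observed counts fixes the labels. We implement the latter with likelihood ratios, in the spirit of \citet{karlin}.

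Section~\ref{sec:model} describes the model and the original claim, and Section~\ref{sec:fail} gives the counterexamples. Section~\ref{sec:id} states our results, which are proved in the appendices, and Section~\ref{sec:disc} concludes.

We use the following notation. There are $N$ subjects, whose binary treatments are known and held fixed. For a given subject, $m$ of the others are treated and $n=N-1-m$ are not, so $m$ and $n$ depend only on her own treatment status $k\in\{0,1\}$. She has $A$ treated and $B$ untreated neighbors in the true network, and $a$ treated and $b$ untreated neighbors in the observed one. A prime always marks a quantity computed from a second parameter vector.

\section{Latent Variable Model}\label{sec:model}

\subsection{Links and outcomes}

Independently across pairs of subjects, a true link is missed with probability $p<1$ and an absent link is reported with probability $q<1$. The counts $A$ and $B$ have fixed, independent priors that give every value positive mass, as do the binomial and beta-binomial priors of \citet{hardy}. Define the square stochastic matrices
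\[
W_{aj}=P(A=j\mid a),\qquad X_{bj}=P(B=j\mid b).
\]
If $\pi$ is the prior of $A$ and $[z^a]$ extracts the coefficient of $z^a$, Bayes' rule gives
\begin{equation}\label{eq:W}
W_{aj}=\frac{\pi_j}{P(a)}\,[z^a]\,\bigl(p+(1-p)z\bigr)^{j}\,(1-q+qz)^{m-j},
\end{equation}
where $P(a)>0$ for every $a$. In particular,
\begin{equation}\label{eq:tilt}
W_{0j}\propto\pi_j\xi^j,\qquad W_{mj}\propto\pi_j\eta^j,\qquad
\xi=\frac{p}{1-q},\quad \eta=\frac{1-p}{q},
\end{equation}
where $\xi=0$ and $\eta=\infty$ stand for point masses at $0$ and $m$. The same formulas hold for $X$, with $n$ and the prior of $B$. Given $(a,b)$, the counts $A$ and $B$ remain independent.

A subject is (indirectly) exposed if $A>0$. Given the true and observed counts, her outcome $Y$ is normal with variance $\sigma^2$ and mean
\[
g(A,B)=\begin{cases}\alpha_{k0}+\beta_{k0}B,& A=0,\\ \alpha_{k1}+\beta_{k1}(A+B),& A>0.\end{cases}
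\]
Write $\theta_{kl}=(\alpha_{kl},\beta_{kl},\sigma^2)$ and $\theta=(\theta_{00},\theta_{01},\theta_{10},\theta_{11})$. The distribution of $Y$ given the observed counts is the mixture of \citet{hardy},
\[
F_{kab}=\sum_{i=0}^m\sum_{j=0}^n W_{ai}X_{bj}\,\mathrm N\bigl(g(i,j),\sigma^2\bigr).
\]

\subsection{The identification claim}

The original proposition makes two assumptions besides $p,q,p',q'<1$.
\begin{itemize}
\item[(E)] Exposure matters: $\theta_{k0}\ne\theta_{k1}$ for $k=0,1$.
\item[(D)] There are degrees $d_1<d_2$ such that, for $i=1,2$, each treatment arm contains a subject with observed counts $(0,d_i)$ and a subject with observed counts $(a_i,d_i-a_i)$ for some $a_i\ge1$.
\end{itemize}
It concludes that equality of the mixtures under $(\theta,p,q)$ and $(\theta',p',q')$ implies $\theta=\theta'$. Note that (D) puts at least four subjects in each arm, so $m,n\ge3$.

\section{Two failures of identification}\label{sec:fail}

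The claim can fail when the observed network is uninformative.

\begin{example}\label{ex:one}
Let $p=q=p'=q'=1/2$, and take beta-binomial priors with mean link probability $1/2$. By \eqref{eq:W} every posterior equals the prior, so $(A,B)$ and $(A,n-B)$ have the same law given any $(a,b)$. Hence $(\alpha_{k0},\beta_{k0})=(0,1)$ and $(\alpha'_{k0},\beta'_{k0})=(n,-1)$, each combined with $(\alpha_{k1},\beta_{k1})=(N,1)$, give the same mixtures.
\end{example}

Excluding $p+q=1$ is not enough, because a mostly accurate network can be confused with a mostly inaccurate one.

\begin{example}\label{ex:two}
Treat four of $N\ge10$ subjects, so that $m$ is $3$ or $4$, and let $p=q=1/4$. For the priors below, \eqref{eq:W} gives the following odds of exposure.
\[
\begin{array}{c|c|c}
m&\pi\text{, up to a constant}&(1-W_{a0})/W_{a0}\text{ for }a=0,\dots,m\\ \hline
3&(32\sqrt{10},\,27,\,18,\,23)&\sqrt{10}/27,\ \ \sqrt{10}/6,\ \ 6/\sqrt{10},\ \ 27/\sqrt{10}\\
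4&(1024,\,135,\,225,\,125,\,99)&2/27,\ \ 8/27,\ \ 1,\ \ 27/8,\ \ 27/2
\end{array}
\]
Taking $(p',q')=(1-p,1-q)$ complements the observed network, so $W'_{a0}=W_{m-a,0}=1-W_{a0}$. If all slopes are zero, exchanging $\alpha_{k0}$ and $\alpha_{k1}$ therefore reproduces every $F_{kab}$.\footnote{These priors are not beta-binomial. If the mixtures are compared only on a sample in which every subject has $a\in\{0,m\}$, the same exchange occurs for beta-binomial priors. By \eqref{eq:tilt} it requires $O_m(\xi)O_m(\eta)=1$ for $m=3,4$, where $O_m(z)=\sum_{j\ge1}\pi_jz^j/\pi_0$. With beta parameters $(c\varepsilon,\varepsilon)$, $O_m$ extends smoothly to $\varepsilon=0$, where it equals $cz^m$. For $\xi=1/3$ and $\varepsilon=0$ the two equations have the nondegenerate solution $(c,\eta)=(1,3)$, so the implicit function theorem gives a solution for small $\varepsilon>0$.}
\end{example}

We rule out both situations by assuming that
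\begin{equation}\label{eq:sign}
(1-p-q)(1-p'-q')>0.
\end{equation}
This holds whenever, under both parameter vectors, a true link is more likely to be reported than an absent one.

\section{Identification}\label{sec:id}

Our main result is Proposition~1 of \citet{hardy} with \eqref{eq:sign} added. It compares the mixtures at all pairs $(a,b)$, each of which has positive probability under the model.

\begin{prop}\label{prop:main}
Assume (E), \eqref{eq:sign}, and either (D) or merely $m,n\ge2$ in both arms. If $F_{kab}=F'_{kab}$ for all $k$, $a$ and $b$, then $\theta=\theta'$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next result uses only the pairs listed in (D). Call $\theta$ \emph{separated} if, in each arm, the sets of unexposed and exposed means,
\[
U=\{\alpha_{k0}+\beta_{k0}d: d=0,\dots,n\},\qquad
V=\{\alpha_{k1}+\beta_{k1}d: d=1,\dots,N-1\},
\]
are disjoint. This excludes finitely many hyperplanes and allows zero slopes.

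\begin{prop}\label{prop:sample}
Assume (D) and \eqref{eq:sign}, and let $\theta$ and $\theta'$ be separated. If $F_{kab}=F'_{kab}$ at the four pairs in each arm listed in (D), then $\theta=\theta'$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\section{Discussion}\label{sec:disc}

The observed number of treated neighbors enters the unexposed part of the mixture only through the single weight $W_{a0}$. This is why that part can be cancelled, and why Proposition~\ref{prop:main} holds however the exposed and unexposed means overlap.

We have not shown that separation can be dropped from Proposition~\ref{prop:sample}. The original argument does not show this either. Its first case removes the exposed components and counts $n+1$ remaining ones, which presumes separation. It also infers $V=V'$ from $U\cup V=U'\cup V'$, although $\{1,\dots,N+n\}$ splits into progressions of lengths $n+1$ and $N-1$ in two ways.

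\begin{thebibliography}{99}
\bibitem[Aronow and Samii(2017)]{aronow} Aronow, P. M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\bibitem[Cai et~al.(2015)]{cai} Cai, J., A. de Janvry, and E. Sadoulet (2015). Social networks and the decision to insure. \emph{American Economic Journal: Applied Economics} 7(2), 81--108.
\bibitem[Chen et~al.(2009)]{chen} Chen, X., Y. Hu, and A. Lewbel (2009). Nonparametric identification and estimation of nonclassical errors-in-variables models without additional information. \emph{Statistica Sinica} 19, 949--968.
\bibitem[Hardy et~al.(2019)]{hardy} Hardy, M., R. M. Heath, W. Lee, and T. H. McCormick (2019). Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.
\bibitem[Hausman et~al.(1998)]{hausman} Hausman, J. A., J. Abrevaya, and F. M. Scott-Morton (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{Journal of Econometrics} 87, 239--269.
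\bibitem[Hennig(2000)]{hennig} Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{Journal of Classification} 17, 273--296.
\bibitem[Henry et~al.(2014)]{henry} Henry, M., Y. Kitamura, and B. Salani\'e (2014). Partial identification of finite mixtures in econometric models. \emph{Quantitative Economics} 5, 123--144.
\bibitem[Hu(2008)]{hu} Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics} 144, 27--61.
\bibitem[Karlin and Rubin(1956)]{karlin} Karlin, S. and H. Rubin (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Annals of Mathematical Statistics} 27, 272--299.
\bibitem[Li et~al.(2021)]{li} Li, W., D. L. Sussman, and E. D. Kolaczyk (2021). Causal inference under network interference with noise. arXiv:2105.04518.
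\bibitem[Miguel and Kremer(2004)]{miguel} Miguel, E. and M. Kremer (2004). Worms: Identifying impacts on education and health in the presence of treatment externalities. \emph{Econometrica} 72, 159--217.
\bibitem[Teicher(1963)]{teicher} Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics} 34, 1265--1269.
\bibitem[Zhang(2020)]{zhang} Zhang, L. (2020). Spillovers of program benefits with mismeasured networks. arXiv:2009.09614.
\end{thebibliography}

\appendix

\section{Proof of Identification}\label{app:main}

In both appendices we fix one arm and drop the subscript $k$.

\begin{lemma}\label{lem:W}
Let $p+q\ne1$. Then $W$ is invertible and determines $(p,q)$. Moreover, $W_{00}-W_{m0}$ and $E[A\mid a=m]-E[A\mid a=0]$ have the sign of $1-p-q$. The corresponding statements hold for $X$.
\end{lemma}

\begin{proof}
The two linear factors in \eqref{eq:W} are linearly independent, so $1$ and $z$ are combinations of them. Their $m+1$ products in \eqref{eq:W} therefore span the polynomials of degree at most $m$, and $W$ is invertible.

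For the law proportional to $\pi_jt^j$, the mean increases strictly and the mass at zero decreases strictly in $t\in[0,\infty]$. The signs now follow from \eqref{eq:tilt}, since $\eta-\xi$ has the sign of $1-p-q$. For the same reason $W$ determines $\xi$ and $\eta$, and hence $q=(1-\xi)/(\eta-\xi)$ and $p=\xi(1-q)$.
\end{proof}

Let $\nu_{ab}$ be the law of $g(A,B)$ given $(a,b)$, and put $Q_b(z)=\sum_jX_{bj}z^j$. The moment generating function of $F_{ab}$ is $e^{\sigma^2s^2/2}M_{ab}(s)$, where
\begin{equation}\label{eq:mgf}
M_{ab}(s)=W_{a0}\,e^{\alpha_0s}\,Q_b(e^{\beta_0s})+\sum_{i=1}^mW_{ai}\,e^{(\alpha_1+\beta_1i)s}\,Q_b(e^{\beta_1s})
\end{equation}
is that of $\nu_{ab}$. Since $\log M_{ab}(s)=O(|s|)$, the distribution $F_{ab}$ determines $\sigma^2$, and then $M_{ab}$ and $\nu_{ab}$.

\begin{case}
$\beta_1$ and $\beta_1'$ are not both zero.
\end{case}

This case does not use (E), so by symmetry we may assume $\beta_1\ne0$. Since $m+1\ge3$, there is a row vector $\lambda\ne0$ with $(\lambda W)_0=(\lambda W')_0=0$. Multiply $M_{ab}=M'_{ab}$ by $\lambda_a$ and sum over $a$. The first term of \eqref{eq:mgf} cancels on both sides, leaving
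\[
C(s)\,Q_b(e^{\beta_1s})=C'(s)\,Q'_b(e^{\beta_1's})\quad\text{for all }b,
\qquad C(s)=\sum_{i=1}^m(\lambda W)_i\,e^{(\alpha_1+\beta_1i)s}.
\]
As $\lambda W\neq0$ and $\beta_1\ne0$, the analytic function $C$ is not identically zero, and so neither is $C'$. Applying $X^{-1}$ in the index $b$ gives
\[
C(s)\,e^{j\beta_1s}=C'(s)\,T_j(e^{\beta_1's}),\qquad T_j=\sum_b(X^{-1})_{jb}\,Q'_b,\qquad j=0,\dots,n.
\]
Each $T_j$ is a polynomial of degree at most $n$, and $T_j(1)=1$ because $X$ and $X'$ are stochastic. Comparing index $j$ with index $0$ and cancelling $C'$, we find $T_j(e^{\beta_1's})=e^{j\beta_1s}\,T_0(e^{\beta_1's})$. Hence $\beta_1'\ne0$, and with $\kappa=\beta_1/\beta_1'$,
\[
T_j(z)=z^{j\kappa}\,T_0(z)\qquad(z>0).
\]

The degrees $\deg T_j=\deg T_0+j\kappa$ are thus $n+1$ distinct elements of $\{0,\dots,n\}$ in arithmetic progression. So either $\kappa=1$ and $T_j=z^j$, or $\kappa=-1$ and $T_j=z^{n-j}$. That is, $X'$ is either $X$ or $X$ with its columns reversed. Reversal changes the sign of $E[B\mid b=n]-E[B\mid b=0]$, which Lemma~\ref{lem:W} and \eqref{eq:sign} forbid. Therefore $X'=X$, so $(p',q')=(p,q)$ and $W'=W$.

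Viewing $g$ as a matrix, the conditional means $E[Y\mid a,b]$ form the matrix $WgX^{\top}=Wg'X^{\top}$. Hence $g=g'$, which determines both intercepts and both slopes.

\begin{case}
$\beta_1=\beta_1'=0$.
\end{case}

Let $L_b$ be the law of $\alpha_0+\beta_0B$ given $b$. Then $\nu_{ab}=W_{a0}L_b+(1-W_{a0})\delta_{\alpha_1}$, so
\[
\sum_b(\nu_{0b}-\nu_{mb})=(W_{00}-W_{m0})\sum_b(L_b-\delta_{\alpha_1}).
\]
Since $X$ has no zero column, the last sum is positive on $U\setminus\{\alpha_1\}$, which is nonempty by (E). It vanishes outside $U\cup\{\alpha_1\}$ and has total mass zero, so it is negative exactly at $\alpha_1$. By Lemma~\ref{lem:W} and \eqref{eq:sign}, its primed counterpart is a positive multiple of it. Hence $\alpha_1'=\alpha_1$, and $U$ and $U'$ differ at most in this one point. Each has $1$ or $n+1\ge3$ elements, so $U=U'$. Finally,
\[
E[Y\mid 0,n]-E[Y\mid0,0]=W_{00}\,\beta_0\,\bigl(E[B\mid b=n]-E[B\mid b=0]\bigr),
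\]
so $\beta_0$ and $\beta_0'$ have the same sign. The progression $U$ and this sign determine $(\alpha_0,\beta_0)$. This proves Proposition~\ref{prop:main}. \qed

\section{Identification from four pairs of observed counts}\label{app:sample}

\begin{lemma}\label{lem:ratio}
Let $p,q>0$ and $a<c$. If $p+q<1$, the ratio $W_{cj}/W_{aj}$ has its unique minimum at $j=0$ and its unique maximum at $j=m$. If $p+q>1$, the two are exchanged. The corresponding statements hold for $X$.
\end{lemma}

\begin{proof}
Given $A=j$, we may take the true treated neighbors to be a uniformly random $j$-subset $J$ of $\{1,\dots,m\}$. Put $H_a=|J\cap\{1,\dots,a\}|$ and $\rho=\eta/\xi$. The observed treated neighbors are exactly $1,\dots,a$ with probability $q^a(1-q)^{m-a}\xi^jE[\rho^{H_a}]$. As a function of $j$, the ratio is therefore a positive multiple of $E[\rho^{H_c}]/E[\rho^{H_a}]$. Now $0\le H_c-H_a\le c-a$. The first bound is almost surely an equality exactly when $j=0$, and the second exactly when $j=m$. The claim follows, since $\rho-1$ has the sign of $1-p-q$.
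\end{proof}

To prove Proposition~\ref{prop:sample}, write $\nu_i=\nu_{0,d_i}$ and $\nu_i^*=\nu_{a_i,d_i-a_i}$, with supports $S_i$ and $S_i^*$. As noted after \eqref{eq:mgf}, the four outcome distributions determine these laws and $\sigma^2$. We recover both regression lines from them, using only separation and the sign of $1-p-q$. The procedure then gives the same answer for $\theta$ and $\theta'$.

Let $U[e,f]$ and $V[e,f]$ be the sets of values of the unexposed and exposed lines at the integers $e,\dots,f$. A true count can exceed the observed one exactly when $p>0$, and fall below it exactly when $q>0$. The supports are therefore as follows.
\[
\begin{array}{c|c|c}
&S_i&S_i^*\\ \hline
p=q=0&U[d_i,d_i]&V[d_i,d_i]\\
p=0<q&U[0,d_i]&U[0,d_i-a_i]\cup V[1,d_i]\\
q=0<p&U[d_i,n]\cup V[d_i+1,N-1]&V[d_i,N-1]\\
p,q>0&U\cup V&U\cup V
\end{array}
\]
By separation, the supports tell us which row applies. Only the first row has $S_1\cap S_1^*=\emptyset$, and only the last has $S_1=S_1^*$. Of the other two, only the third has both $S_2\subseteq S_1$ and $|S_1|\ge2$.

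\setcounter{case}{0}
\begin{case}
$pq=0$.
\end{case}

In the second row $S_i^*\setminus S_i=V[1,d_i]$, and in the third $S_i\setminus S_i^*=U[d_i,n]$. So in each of the first three rows we know, for each line, the images of two known intervals with different midpoints. The average of such an image is the value of the line at the midpoint, and two values determine the line.

\begin{case}
$pq>0$.
\end{case}

Suppose $p+q<1$; otherwise reverse all comparisons of ratios below. The size of $U\cup V$ is one of the distinct numbers $2$, $n+2$, $N$, $N+n$, and so reveals which slopes vanish. If both vanish, Lemma~\ref{lem:ratio} for $W$ shows that $\alpha_0$ is the atom with the smaller value of $\nu_1^*/\nu_1$, and $\alpha_1$ is the other.

Otherwise consider $\nu_2/\nu_1$. At an atom $v$ it is an average, with positive weights, of $X_{d_2,B}/X_{d_1,B}$ over the states with $g(A,B)=v$. By Lemma~\ref{lem:ratio} it is smallest exactly at the atoms that force $B=0$, and largest exactly at those that force $B=n$. These are, respectively, the first and last values of each line with nonzero slope. If there is one such line, it is now determined, and the one remaining atom is the other intercept.

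If there are two, the minimizers are $\{g(0,0),g(1,0)\}$ and the maximizers are $\{g(0,n),g(m,n)\}$. Each of these atoms comes from a single state, and $B$ is constant within each pair. By Lemma~\ref{lem:ratio} for $W$, the unexposed member of each pair is the one with the smaller value of $\nu_1^*/\nu_1$. This gives two values of each line and proves Proposition~\ref{prop:sample}. \qed

\end{document}
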